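# A Local Proof that Inside-Outside Computation Yields Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato proved that belief propagation (BP) in a junction tree coincides with the generalized inside-outside probability computation for a probabilistic logic program describing the tree. We give a simpler proof of the full theorem, including evidence and zero probabilities. It rests on one short lemma that compares a node with one child, and it never expands a message over the variables of a subtree.

## 1 Introduction

BP for Bayesian networks (BNs) and the Inside-Outside (IO) algorithm for probabilistic grammars both reduce to the forward-backward algorithm on hidden Markov models [Baker, 1979; Smyth *et al.*, 1997]. Sato [2007] extended this correspondence to all junction trees. He wrote the tree as a program in the language PRISM [Sato and Kameya, 2001], with one atom for each entry of an inward message. He then proved that the inside probabilities of these atoms are the inward messages of BP, and that their outside probabilities are the outward messages.

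The difficulty is that an inside probability is the probability of an *event*, namely that an atom is derivable. The event is a disjunction, while a BP message is a sum. The disjuncts must be shown to be exclusive, and this cannot be read off a single clause.

Sato solves the recursion for the atoms in closed form, as a disjunction over instantiations of a whole subtree. He shows that these long disjuncts are exclusive, adds their probabilities, and factors the sum back into messages.

In this paper we show that the expansion and the refactoring are both unnecessary. We number the variables so that parents come first, and prove the following invariant:

> *If two instances of the body of a clause are both true, the first variable on which they differ has its probability table outside the subtree of that clause.*

Such a variable is an argument of the head, so two instances with the same head are exclusive. The main theorems then take a few lines each. Looking at a first difference is Sato's idea (his Lemma 3.3). Our contribution is the invariant, which passes directly from child to parent.

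Section 2 fixes the definitions. Section 3 contains the proof, which uses no lemma from earlier work and does not assume the correctness of BP. Section 4 compares it with related arguments.

## 2 Background

### 2.1 Bayesian networks and junction trees

A BN consists of variables $X_1,\ldots,X_N$ with finite ranges $R(X_i)$, a directed acyclic graph on them, and a conditional probability table $P(x_i\mid x_{\Pi_i})$ for each $i$. Here $\Pi_i$ is the set of parents of $i$, and we identify variables with their indices. By acyclicity we may number the variables so that

$$j\in\Pi_i \ \Longrightarrow\ j<i.$$

An *instantiation* $x_\alpha$ of a set $\alpha$ of variables gives a value to each member. If there is evidence, instantiations are required to give the observed variables their observed values. Sums and disjunctions over values always range over instantiations in this sense. Two instantiations $x,y$ of $\alpha$ *first differ at* $i$ if $i$ is the least member of $\alpha$ with $x_i\ne y_i$.

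A *junction tree* $T$ is a finite tree whose nodes are sets of variables, subject to two conditions.

* The table of each variable $i$ is assigned to one node $h(i)\supseteq\{i\}\cup\Pi_i$, which we call the *home* of $i$.
* A variable that belongs to two nodes belongs to all nodes on the path joining them (the *running intersection property*, RIP).

The *potential* of a node $\alpha$ is $\phi_\alpha(x_\alpha)=\prod_{i:h(i)=\alpha}P(x_i\mid x_{\Pi_i})$. Unnormalized BP [Shafer and Shenoy, 1990] sends from $\alpha$ to a neighbor $\beta$ the message

$$m_{\alpha\to\beta}(x_{\alpha\cap\beta})=\sum_{x_{\alpha\setminus\beta}}\phi_\alpha(x_\alpha)\prod_{\nu}m_{\nu\to\alpha}(x_{\nu\cap\alpha}), \tag{1}$$

where $\nu$ runs over the neighbors of $\alpha$ in $T$ other than $\beta$.

Fix a root $\delta$, and let $T_\alpha$ be the subtree rooted at $\alpha$. Messages toward $\delta$ form the *collecting* phase, and messages away from $\delta$ form the *distributing* phase.

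### 2.2 PRISM programs

A PRISM program $DB$ consists of definite clauses and mutually independent random *switches*. We need only finitely many switches, each tried once, so we drop the trial argument and write $\mathtt{msw}(s,v)$ for the atom "switch $s$ has value $v$".

A *world* gives every switch exactly one value. A ground atom is *true* in a world if it is derivable from the clauses and the `msw` atoms of that world. For a ground formula $W$, $P_{DB}(W)$ is the probability of the set of worlds in which $W$ is true. This is the *distribution semantics* [Sato and Kameya, 2001].

### 2.3 Generalized inside-outside probabilities

An *explanation graph* for a goal $G$ is an acyclic system of definitions $H\Leftrightarrow B_1\vee\cdots\vee B_L$ with $G$ at the top. The disjuncts are the ground clause bodies from which $H$ can be derived.

The *inside probability* of a ground atom or conjunction $W$ is

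$$\mathrm{inside}(W)=P_{DB}(W).$$

The *outside probability* with respect to $G$ is given by $\mathrm{outside}(G)=1$ and, for $A\neq G$,

$$\mathrm{outside}(A)=\sum_{(H,\ A\wedge W)}\mathrm{outside}(H)\,\mathrm{inside}(W). \tag{2}$$

The sum runs over all defined atoms $H$ and all disjuncts of the form $A\wedge W$ in the definition of $H$. When disjuncts are exclusive and conjuncts are independent, as we shall prove, Eq. 2 is the chain rule for $\partial P_{DB}(G)/\partial P_{DB}(A)$.¹

¹ Eq. 2 of [Sato, 2007] has a product sign over the disjuncts of each definition. The defining derivative in footnote 5 of that paper gives a sum, and its proof of Theorem 3.2 uses a sum.

## 3 Belief propagation as IO computation

### 3.1 The program

Throughout, $\alpha$ is a node with parent $\gamma$ and children $\beta_1,\ldots,\beta_K$ $(K\geq0)$. The root is given a dummy parent $0$, which contains no variables and is not a node of $T$.

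Sato's program $DB_T$ has a switch $\mathtt{bn}(i,x_{\Pi_i})$ for each row of each table, taking the value $v\in R(X_i)$ with probability $P(v\mid x_{\Pi_i})$. For each node $\alpha$ it has one clause $q_{\alpha\gamma}(X_{\alpha\cap\gamma})\Leftarrow B_\alpha(X_\alpha)$, where

$$
\begin{aligned}
W_\alpha(X_\alpha)&\stackrel{\rm def}{=}\bigwedge_{i:h(i)=\alpha}\mathtt{msw}(\mathtt{bn}(i,X_{\Pi_i}),X_i),\\
B_\alpha(X_\alpha)&\stackrel{\rm def}{=}W_\alpha(X_\alpha)\wedge\bigwedge_{k=1}^{K}q_{\beta_k\alpha}(X_{\beta_k\cap\alpha}).
\end{aligned}
$$

The clause is grounded by the instantiations of $\alpha$, and the top goal is $q_{\delta0}$. No other clause has the predicate $q_{\alpha\gamma}$ in its head, so in every world

$$q_{\alpha\gamma}(x_{\alpha\cap\gamma})\ \Leftrightarrow\ \bigvee_{x_{\alpha\setminus\gamma}}B_\alpha(x_\alpha). \tag{3}$$

These definitions form the explanation graph of $q_{\delta0}$.

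### 3.2 Independence and exclusiveness

Independence is easy, as Sato observed. By Eq. 3, applied from the leaves upward, a ground atom $q_{\beta_k\alpha}(\cdot)$ depends only on the switches of variables whose home is in $T_{\beta_k}$. The atoms of $W_\alpha$ use switches of distinct variables whose home is $\alpha$. Thus the conjuncts of $B_\alpha(x_\alpha)$ depend on disjoint sets of switches, and for every $J\subseteq\{1,\ldots,K\}$,

$$\mathrm{inside}\Big(W_\alpha(x_\alpha)\wedge\bigwedge_{k\in J}q_{\beta_k\alpha}(x_{\beta_k\cap\alpha})\Big)=\phi_\alpha(x_\alpha)\prod_{k\in J}\mathrm{inside}(q_{\beta_k\alpha}(x_{\beta_k\cap\alpha})). \tag{4}$$

Exclusiveness comes from our only lemma.

**Lemma 3.1** *Fix a world. If $B_\alpha(x)$ and $B_\alpha(y)$ are true and $x,y$ first differ at $i$, then $h(i)\notin T_\alpha$ and $i\in\gamma$.* □

(Proof) We use induction on $T$, assuming the lemma for the children of $\alpha$, if any.

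Suppose $h(i)=\alpha$. The parents of $i$ lie in $\alpha$ and precede $i$, so $x_{\Pi_i}=y_{\Pi_i}$. Then $W_\alpha(x)$ and $W_\alpha(y)$ give one switch the two values $x_i\neq y_i$, which is impossible.

Suppose $h(i)\in T_\beta$ for a child $\beta$. Then $i\in\beta$ by RIP. By Eq. 3 for $\beta$, there are true bodies $B_\beta(x')$ and $B_\beta(y')$ with $x'=x$ and $y'=y$ on $\beta\cap\alpha$. In particular $x'_i\ne y'_i$. By induction, $x'$ and $y'$ first differ at some $j\in\beta\cap\alpha$ with $h(j)\notin T_\beta$. But on $\beta\cap\alpha$ they are copies of $x$ and $y$, so $j=i$, a contradiction.

Hence $h(i)\notin T_\alpha$. The path from $\alpha$ to $h(i)$ therefore passes through $\gamma$, and $i\in\gamma$ by RIP. Q.E.D.

At the root, the lemma says that no such pair $x,y$ exists.

As an illustration, take the chain $X_1\to X_2\to X_3\to X_4$. Let the root $\delta=\{1,3,4\}$ be the home of $1$ and $4$, and let its child $\beta=\{1,2,3\}$ be the home of $2$ and $3$. The `msw` atoms of the root clause do not rule out two true bodies that first differ at $3$. Such bodies would, however, come from two distinct true bodies at $\beta$ that agree on $X_1$. The lemma forbids this, because $1$ is the only member of $\beta$ whose home is outside $T_\beta$.

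### 3.3 BP and the IO computation

The next three statements are the main results of [Sato, 2007], with the same numbering.

**Theorem 3.1**

$$\mathrm{inside}(q_{\alpha\gamma}(x_{\alpha\cap\gamma}))=\sum_{x_{\alpha\setminus\gamma}}\phi_\alpha(x_\alpha)\prod_{k=1}^{K}\mathrm{inside}(q_{\beta_k\alpha}(x_{\beta_k\cap\alpha})).$$

□

(Proof) The instantiations on the right of Eq. 3 all agree on $\alpha\cap\gamma$. By Lemma 3.1, no two of the disjuncts are true in the same world. So their probabilities add, and Eq. 4 with $J=\{1,\ldots,K\}$ gives each term. Q.E.D.

The order of the children is arbitrary, so it suffices to state the outside equation for $\beta_1$.

**Theorem 3.2**

$$\mathrm{outside}(q_{\beta_1\alpha}(x_{\beta_1\cap\alpha}))=\sum_{x_{\alpha\setminus\beta_1}}\phi_\alpha(x_\alpha)\,\mathrm{outside}(q_{\alpha\gamma}(x_{\alpha\cap\gamma}))\prod_{k=2}^{K}\mathrm{inside}(q_{\beta_k\alpha}(x_{\beta_k\cap\alpha})).$$

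□

(Proof) Only the clause for $\alpha$ calls $q_{\beta_1\alpha}$. Each instantiation $x_\alpha$ contributes one disjunct to the explanation graph, namely $B_\alpha(x_\alpha)$ with head $q_{\alpha\gamma}(x_{\alpha\cap\gamma})$. This disjunct contains the given atom exactly when $x_\alpha$ extends the given $x_{\beta_1\cap\alpha}$. So the sum in Eq. 2 runs over $x_{\alpha\setminus\beta_1}$, and Eq. 4 with $J=\{2,\ldots,K\}$ gives its factor $\mathrm{inside}(W)$. Q.E.D.

Taking $\alpha=\delta$ and using $\mathrm{outside}(q_{\delta0})=1$, we obtain:

**Corollary 3.1** *If $\beta_1,\ldots,\beta_K$ are the children of the root, then*

$$\mathrm{outside}(q_{\beta_1\delta}(x_{\beta_1\cap\delta}))=\sum_{x_{\delta\setminus\beta_1}}\phi_\delta(x_\delta)\prod_{k=2}^{K}\mathrm{inside}(q_{\beta_k\delta}(x_{\beta_k\cap\delta})).$$

□

Theorem 3.1 is Eq. 1 for the collecting phase, term for term, and it determines the inside probabilities from the leaves upward. Corollary 3.1 and Theorem 3.2 are Eq. 1 for the distributing phase, and they determine the outside probabilities from the root downward. The two computations therefore coincide. For every node $\alpha$ of $T$ and every child $\beta$ of $\alpha$,

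$$\mathrm{inside}(q_{\beta\alpha}(\cdot))=m_{\beta\to\alpha}(\cdot),\qquad \mathrm{outside}(q_{\beta\alpha}(\cdot))=m_{\alpha\to\beta}(\cdot).$$

This completes the proof. Evidence was built into the notion of instantiation, and no step assumed that a probability is positive.

## 4 Conclusion

We have derived the correspondence between BP and the generalized IO computation from one local invariant.

The closest work is the original proof [Sato, 2007]. We keep its program, its independence observation and its use of a first difference. Our Lemma 3.1 takes the place of all of the following:

* the variable sets $\xi_\alpha$ and formulas $\tau_\alpha$ attached to subtrees, and the three set identities that govern them (its Lemma 3.2);
* the inductive solution of Eq. 3 in closed form (its Proposition 3.1);
* the exclusiveness argument for instantiations of a whole subtree (its Lemma 3.3, whose proof is sketched there);
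* the calculation that factors the subtree sum back into messages (the proof of its Theorem 3.1).

No instantiation in our proof is larger than a single node.

The arithmetic side of the correspondence has its own literature. Darwiche [2003] treats inference as differentiation. Park and Darwiche [2002] show that junction tree propagation evaluates and differentiates an arithmetic circuit, and Eisner [2016] derives outside algorithms by backpropagation. Our proof of Theorem 3.2, like Sato's, is this chain-rule step, and we claim no novelty for it. More recent logical accounts of BN inference [Acclavio and Maieli, 2026; Di Guardia *et al.*, 2026] use linear logic rather than the distribution semantics.

Circuit identities alone do not give Theorem 3.1, because they hold for arbitrary tables and the theorem does not. To see this, drop acyclicity, let each of two binary variables copy the other, and put both tables in a single node. The circuit then evaluates to $2$, while the top goal has probability $1$. Some argument from acyclicity is therefore unavoidable, and here it is confined to Lemma 3.1.
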